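# Refining Hoeffding's Test: The Exact Logarithmic Price in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoeffding's independence coefficient $D$ averages the squared deviation from independence over the joint distribution. Its refinement $R$ averages over the product of the margins, and detects dependencies that $D$ misses. Even-Zohar (2020) showed that for two variables the refined test also runs in $O(n\log n)$ time. Here we determine its cost in samples, for any fixed number $d\ge2$ of variables with continuous margins. The supremum of $D$ subject to $R\le r$ has order $r\log^{2d-3}(1/r)$. Hence, along worst-case sequences of alternatives, the refined test needs order $n\log^{2d-3}n$ samples to detect what Hoeffding's test detects with $n$. More generally, if every $k$ of the variables are independent, where $1\le k<d$, then the exact exponent is $2d-2-k$. The lower bounds come from explicit positive densities, and the upper bounds also cover singular distributions.

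## 1 OVERVIEW

Part 2 sets up the question: how much can be lost by replacing Hoeffding's test with its consistent refinement? Part 3 defines the two tests for $d$ variables.

Part 4 constructs alternatives on which $D$ exceeds $R$ by a power of a logarithm.

Part 5 gives the main theorem, that these examples are optimal up to constants for every dimension and every order of independence. Discrepancy theory would suggest the exponent $d-1$. That is correct when every $d-1$ of the variables are independent. Each order of independence that is given up adds exactly one logarithm.

Part 6 translates the theorem into sample sizes, and Part 7 discusses earlier work. The proofs are in §§A–C.

## 2 SETTING

Let $X_1,\dots,X_d$ be real random variables with continuous margins. We test whether they are mutually independent, using only ranks.

For $d=2$, Even-Zohar (2020) makes a strong case for replacing Hoeffding's test by its consistent variants. He gives simple dependent distributions with $D=0$, and removes the quadratic running time that had been the drawback of $R$. He also suggests extensions to other settings, and mentions testing mutual independence of pairwise independent variables.

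One would like to complete this case by showing that the refined test never needs more than a constant times as many samples as the original. We show that this is false, and find the best true statement.

We work on $[0,1]^d$ with Lebesgue measure $\lambda$. A *law* is a probability measure on this cube with non-atomic margins. A law is *$k$-uniform* if any $k$ of its coordinates are independent and uniform.

- The 1-uniform laws are the copulas. Rank tests can always be reduced to this case.
- The 2-uniform laws describe pairwise independent variables.
- Every law is 0-uniform. This case corresponds to testing goodness of fit to $\lambda$, and starts our induction.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$. For a vector $s$ with nonnegative entries, $|s|$ is their sum.

## 3 THE TWO TESTS

### 3.1 The Coefficients

Let $F$ be the joint distribution function, $F_1,\dots,F_d$ its margins, and $\Delta=F-F_1\cdots F_d$. The two coefficients are
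$$D=\int\Delta^2\,dF,\qquad R=\int\Delta^2\,dF_1\cdots dF_d. \tag{$\star$}$$
The first is due to Hoeffding (1948b) for $d=2$, and to Blum, Kiefer and Rosenblatt (1961) in general. For the second, see the latter paper and Deheuvels (1981).

For a law $\mu$, we write
$$H_\mu(u)=\mu([0,u])-u_1\cdots u_d,\qquad D(\mu)=\int H_\mu^2\,d\mu,\qquad R(\mu)=\int H_\mu^2\,d\lambda .$$
For copulas this agrees with $(\star)$. Since $H_\mu$ is continuous, $R(\mu)=0$ only if $\mu=\lambda$.

### 3.2 The Test Statistics

Expand $(\star)$ and represent each distribution function by a separate observation. Each coefficient becomes the mean of a bounded kernel, which depends only on the coordinatewise order of at most $3d$ observations. Let $D_n$ and $R_n$ be the resulting U-statistics on $n$ samples. For $d=2$ these are the statistics computed by Even-Zohar (2020).

Fix a level $\alpha\in(0,1)$. *Hoeffding's test* rejects when $D_n$ exceeds its $(1-\alpha)$-quantile under independence. The *refined test* does the same with $R_n$.

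## 4 SLOWING THE REFINED TEST

Fix $0\le k<d$, and put
$$\gamma=2d-2-k .$$
To make $D$ much larger than $R$, we need a set of small volume on which $H_\mu$ is large and $\mu$ has substantial mass. We use one perturbation of $\lambda$ for each purpose.

Introduce logarithmic coordinates, centered at the midpoint for the first $k+1$ variables and at the upper endpoint for the others:
$$u_j=\tfrac12\left(1+\varepsilon_je^{-s_j}\right)\quad(j\le k+1),\qquad u_j=1-e^{-s_j}\quad(j>k+1).$$
Under $\lambda$, the $\varepsilon_j$ are fair signs, the $s_j$ are standard exponentials, and all are independent. Let $b$ be large, and let $L=(d-\frac12)b$. Both perturbations are supported on the hyperbolic cross $\{|s|\ge L\}$.

**(I) A peak.** The first perturbation alternates in sign between the orthants of the cross:
$$q_1(\varepsilon,s)=\tfrac12\,\varepsilon_1\cdots\varepsilon_{k+1}\,e^{-|s|}\,\mathbf 1\{|s|>L\}.$$
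Its contribution to $H_\mu$ has order $e^{-L}$ at a typical point of the cross, and grows to order $e^{-L}L^{d-1}$ deep inside.

**(II) Mass under the peak.** Fix a smooth nondecreasing function $\theta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a small constant $c>0$, let
$$G(s)=\theta(|s|-L)\prod_{j=1}^d\theta(b-s_j),\qquad q_2(s)=c\,e^{-L}\,(-1)^{k+1}\,\partial_1\cdots\partial_{k+1}G(s).$$
This moves mass of order $e^{-L}L^{d-1-k}$ deep into the cross, without changing any $k$-dimensional margin.

Let $\mu_\pm$ have density $1+e^{|s|}(q_2\pm q_1)$ with respect to $\lambda$.

**Proposition 4.1.** *For sufficiently small $c=c(d)$ and all $b\ge8d$, both $\mu_\pm$ are $k$-uniform laws. Each has a bounded density that is at least $\frac14$. At least one of them satisfies*
$$R\lesssim e^{-3L}L^{d-1},\qquad D\gtrsim e^{-3L}L^{d-1}\cdot L^{\gamma}.$$

See §A for the proof.

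## 5 SHARP BOUNDS

No other construction does better.

**Theorem 5.1.** *Let $0\le k<d$. For all $0<r\le\frac12$,*
$$\sup\left\{D(\mu):\ \mu\text{ is a }k\text{-uniform law on }[0,1]^d,\ R(\mu)\le r\right\}\ \asymp\ r\,\log^{\,2d-2-k}(1/r).$$

The proof occupies §B. The first few exponents are as follows.

| | any law | copula | pairwise independent | 3-wise independent |
|---|---|---|---|---|
| $d=2$ | 2 | 1 | | |
| $d=3$ | 4 | 3 | 2 | |
| $d=4$ | 6 | 5 | 4 | 3 |

We add three remarks.

1. The exponent is $(d-1)+(d-1-k)$. The first term counts the shapes of dyadic boxes of a given volume. The second comes from the upper faces of the cube, where $H_\mu$ need not vanish. It is absent for bivariate copulas, and first affects rank tests with three variables.
2. For copulas there is no bound in the opposite direction. The example of Yanagimoto (1970), padded with independent coordinates, has $D=0<R$.
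3. A density bounded by $M$ gives $D\le MR$. Thus the densities in Part 4 cannot be bounded uniformly in $b$.

## 6 SAMPLE SIZES

The gap between the coefficients is also the gap between the tests.

**Theorem 6.1.** *Fix $1\le k<d$ and the level $\alpha$, and let $\gamma=2d-2-k$. Let $m_n\to\infty$ be integers.*

*(a) If $m_n=o(n\log^\gamma n)$, then there are $k$-uniform laws $\mu_n$ with positive densities for which the following holds. The power of Hoeffding's test on $n$ samples from $\mu_n$ tends to $1$, and the power of the refined test on $m_n$ samples tends to $\alpha$.*

*(b) Suppose that $m_n/(n\log^\gamma n)\to\infty$. Let $\mu_n$ be any $k$-uniform laws for which the power of Hoeffding's test on $n$ samples has limit inferior greater than $\alpha$. Then the power of the refined test on $m_n$ samples tends to $1$.*

This is proved in §C. With three variables, for example, the worst-case factor is $\log^3n$, and it drops to $\log^2n$ if they are pairwise independent. The alternatives in (a) change with $n$, as they must, since the refined test is consistent against each fixed one.

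## 7 RELATED BOUNDS

We know of no published determination of the exponents in Theorem 5.1 for $d\ge2$. The closest results, and the sources of our methods, are the following.

- For two variables with continuous margins, the sign covariance satisfies $\tau^\star=12D+24R$; see Yanagimoto (1970) and Even-Zohar (2020). Bergsma and Dassios (2026) extend this decomposition to ties, and show that the resulting constant $24$ is sharp. Grünewald and Huang (2026) also bound $\tau^\star$ from below by $R$. The case $d=2$, $k=1$ of our theorem bounds $\tau^\star$ from above.
- Under independence, the bivariate $D_n$ and $R_n$ agree to leading order (see Even-Zohar, 2020), so contiguous alternatives cannot separate them. Genest, Quessy and Rémillard (2007) study multivariate Cramér–von Mises tests under contiguous alternatives. Theorem 6.1 allows arbitrary sequences.
- Kokol Bukovšek, Stopar and Trutschnig (2026) ask how far a $(d-1)$-uniform law can be from independence. We compare two distances as the law approaches independence.
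- The quantity $\sqrt R$ is an $L^2$ discrepancy. Testing it against Haar-type functions, as in Lemma B.1, is the method of Roth (1954). See Triebel (2010) for tent functions in this context, and Hinrichs, Kritzinger and Pillichshammer (2020) for the usual exponent $d-1$ in squared discrepancies. The Whitney decomposition and stopping arguments in §B are standard tools (Stein, 1970).

## References

Bergsma, W. and Dassios, A. (2026). Bergsma–Dassios sign covariance with ties: a nonnegative decomposition and sharp bounds. arXiv:2609.06529.

Blum, J. R., Kiefer, J. and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *Ann. Math. Statist.* 32, 485–498.

Deheuvels, P. (1981). An asymptotic decomposition for multivariate distribution-free tests of independence. *J. Multivariate Anal.* 11, 102–113.

Even-Zohar, C. (2020). independence: Fast rank tests. arXiv:2010.09712.

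Genest, C., Quessy, J.-F. and Rémillard, B. (2007). Asymptotic local efficiency of Cramér–von Mises tests for multivariate independence. *Ann. Statist.* 35, 166–191.

Grünewald, S. and Huang, L. (2026). Bergsma–Dassios sign covariance characterises independence for arbitrary real-valued bivariate laws. arXiv:2608.30331.

Hinrichs, A., Kritzinger, R. and Pillichshammer, F. (2020). Extreme and periodic $L_2$ discrepancy of plane point sets. arXiv:2005.09933.

Hoeffding, W. (1948a). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Hoeffding, W. (1948b). A non-parametric test of independence. *Ann. Math. Statist.* 19, 546–557.

Kokol Bukovšek, D., Stopar, N. and Trutschnig, W. (2026). How far are $d$-dimensional copulas with uniform $(d-1)$-marginals from (total) independence? arXiv:2608.18286.

Roth, K. F. (1954). On irregularities of distribution. *Mathematika* 1, 73–79.

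Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics.* Wiley.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton.

Triebel, H. (2010). *Bases in Function Spaces, Sampling, Discrepancy, Numerical Integration.* EMS.

Yanagimoto, T. (1970). On measures of association and a related problem. *Ann. Inst. Statist. Math.* 22, 57–63.

## A PROOF OF PROPOSITION 4.1

**The laws.** On the support of $G$, every $s_j$ lies between $L-(d-1)b=b/2$ and $b$. Hence, for each $j\le k+1$, integrating out $(\varepsilon_j,s_j)$ annihilates both $q_1$ and $q_2$. Any set of $k$ coordinates omits such a $j$. So the total mass is $1$, and all $k$-dimensional margins are uniform.

The function $q_2$ vanishes for $|s|\le L$. For $|s|\ge L+1$,
$$q_2(s)=ce^{-L}\prod_{j\le k+1}\theta'(b-s_j)\prod_{j>k+1}\theta(b-s_j)\ \ge\ 0. \tag{A1}$$
In between, $e^{|s|}|q_2|\le\frac14$ for small $c$, because the derivatives of $G$ are bounded independently of $b$. Also $e^{|s|}|q_1|\le\frac12$. The densities are therefore at least $\frac14$. They are bounded since $G$ has compact support.

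**The bound on $R$.** Let $u$ and $u'$ have coordinates $(\varepsilon,s)$ and $(\varepsilon',s')$, and let $j\le k+1$. If $\varepsilon_j=-1$, then $\{u_j'\le u_j\}=\{\varepsilon'_j=-1,\ s_j'\le s_j\}$. If $\varepsilon_j=1$, then its complement is $\{\varepsilon'_j=1,\ s'_j<s_j\}$. For $j>k+1$ the event is $\{s_j'\le s_j\}$. By the cancellation above, $H_{\mu_\pm}=H_2\pm H_1$, where
$$H_i(u)=\prod_{j\le k+1}\left(-\frac{\varepsilon_j}2\right)\int_{[0,s]}q_i(\varepsilon,s')\,ds'.$$
Put $t=\max(|s|-L,0)$. The integrands are $O(e^{-L})$, and vanish outside a simplex of volume $t^d/d!$. Thus $|H_i|\lesssim e^{-L}t^d$. Since $|s|$ has a gamma distribution under $\lambda$,
$$R(\mu_\pm)\lesssim e^{-2L}\int_0^\infty t^{2d}(L+t)^{d-1}e^{-L-t}\,dt\lesssim e^{-3L}L^{d-1}.$$

**The bound on $D$.** Let
$$E=[b-1,\,b]^{k+1}\times\left[b-\tfrac b{4d},\ b-1\right]^{d-1-k}.$$
For $s\in E$ we have $b/4\le t\le b/2\le s_j$ for all $j$. The whole simplex $\{s'\le s,\ |s'|>L\}$ then lies in the positive orthant. Its layer $L<|s'|<L+1$ gives
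$$|H_1|\gtrsim e^{-L}\left(t^d-(t-1)^d\right)\gtrsim e^{-L}L^{d-1}.$$
By (A1), $\int_Eq_2\,ds=ce^{-L}(\frac b{4d}-1)^{d-1-k}$. On $E$, both laws dominate the measure $q_2\,ds$ with fair signs. Since $(H_2+H_1)^2+(H_2-H_1)^2\ge2H_1^2$,
$$D(\mu_+)+D(\mu_-)\gtrsim e^{-2L}L^{2d-2}\cdot e^{-L}L^{d-1-k}=e^{-3L}L^{d-1+\gamma}.\qquad\square$$

## B PROOF OF THEOREM 5.1

For small $r$, choose $b$ so that the bound on $R$ in Proposition 4.1 equals $r$. Then $L\asymp\log(1/r)$, which gives the lower bound. The remaining values of $r$ follow by monotonicity.

For the upper bound, it suffices to prove $D\lesssim R\log^\gamma(2/R)$ for every $k$-uniform law $\mu\ne\lambda$. Write $\nu=\mu-\lambda$, $\nu(f)=\int f\,d\nu$, and $x^-=\max(-x,0)$.

From now on, $L$ is the largest positive integer with $R\le8^{1-L}L^{d-1}$. It exists because $0<R\le1$. Set
$$a=2^{-L},\qquad\Lambda=L^{d-1},\qquad\text{so that}\qquad a^3\Lambda<R\le8a^3\Lambda,\qquad L\asymp\log(2/R).$$
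Our goal is $D\lesssim L^\gamma R=\Lambda^2L^{-k}R$.

After some preparation, we prove this for a coarse version of $H_\mu$ (§B.3), then for $k=0$ (§B.4), and finally by induction on $k$ (§B.5).

### B.1 Tents

A *tent* of level $n\ge0$ is a function
$$\varphi_{n,i}(x)=\max(0,\,1-|2^nx-i|),\qquad0\le i<2^n.$$
Every tent vanishes at $1$, and its integral over $[0,1]$ is $2^{-n}$ or $2^{-n-1}$. It is *near* $x$ if $|2^nx-i|\le3$.

A *product tent* $Q$ is a tensor product of $d$ tents. Its level $\ell(Q)$ is the sum of their levels. It is near $u$ if each factor is near the corresponding $u_j$. At level $\ell$, there are $O((1+\ell)^{d-1})$ product tents near a given point.

**Lemma B.1.** *For $f\in L^2[0,1]$, we have $\sum_{n,i}2^{-n}\big(\int_0^1 f\varphi_{n,i}'\big)^2\lesssim\int_0^1 f^2$. Moreover,*
$$\sum_Q2^{-\ell(Q)}\nu(Q)^2\lesssim R.$$

*Proof.* Let $\psi_{n,i}=2^{-n/2}\varphi'_{n,i}\in L^2(\mathbb R)$, and let $n\le n'$. By integration by parts, $\langle\psi_{n,i},\psi_{n',i'}\rangle$ vanishes unless $i'2^{-n'}$ is one of the three break points of $\varphi_{n,i}$. In that case its modulus is at most $2\cdot2^{-(n'-n)/2}$.

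The Gram matrix thus has bounded absolute row sums, and so does its $d$th tensor power. By Schur's test, both systems satisfy Bessel's inequality up to a constant. Apply this to $f$ and to $H_\mu$, extended by zero. Since tents vanish at $1$, Fubini's theorem gives $\nu(Q)=(-1)^d\int H_\mu\,\partial_1\cdots\partial_dQ\,d\lambda$. $\square$

Since $\mu$ is nonnegative, we also have the one-sided bound $\nu(Q)^-\le2^{-\ell(Q)}$. The next lemma combines the two estimates.

**Lemma B.2.** *Let $1\le K\le\Lambda$. If a family $\mathcal F$ of product tents has $O(K(1+\ell/L)^d)$ members at each level $\ell$, then*
$$\sum_{Q\in\mathcal F}\nu(Q)^-\lesssim K^{2/3}R^{1/3}\lesssim a\Lambda\,(K/\Lambda)^{2/3}.$$

*Proof.* Define $\ell_0\in[0,L]$ by $8^{\ell_0}=K/R$. By Cauchy–Schwarz and Lemma B.1, a level $\ell\le\ell_0$ contributes $O((K2^\ell R)^{1/2})$. A level $\ell>\ell_0$ contributes $O(K(1+\ell-\ell_0)^d2^{-\ell})$. Both sums are $O(K2^{-\ell_0})=O(K^{2/3}R^{1/3})$. $\square$

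### B.2 The Upper Faces

For $m\in\mathbb N=\{0,1,\dots\}$, define on $[0,1]$
$$I_m=[1-2^{-m},\,1-2^{-m-1}),\qquad S_m(x)=\min(1,\,2^m(1-x)).$$
The $I_m$ are the maximal dyadic intervals that do not end at $1$. Put
$$w_0=S_0=\varphi_{0,0},\qquad w_m=S_m-S_{m-1}=\tfrac12\varphi_{m,2^m-1}\quad(m\ge1).$$
Then $\sum_mw_m=1$ on $[0,1)$, and $w_m\ge\frac14$ on $I_m$. For $x\in I_m$, write $S^x=S_{m+1}$.

**Lemma B.3.** *Let $x\in I_m$. Each of the functions*
$$S^x,\qquad\mathbf 1_{[0,x)},\qquad S^x-\mathbf 1_{[0,x]}$$
*on $[0,1]$ is a sum of distinct tents near $x$, with coefficients in $[0,1]$. The third uses only levels greater than $m+1$.*

*Proof.* First, $S^x=w_0+\dots+w_{m+1}$. Next let $i_n=\lfloor2^nx\rfloor$ and $e_n=i_{n+1}-2i_n\in\{0,1\}$. The functions $\rho_n=\sum_{i<i_n}\varphi_{n,i}$ start from $\rho_0=0$ and converge to $\mathbf 1_{[0,x)}$. Comparing values at the dyadic nodes gives
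$$\rho_{n+1}-\rho_n=\tfrac12\varphi_{n+1,2i_n-1}+e_n\varphi_{n+1,2i_n},$$
where a term with negative index is omitted.

For $n\ge m+1$ we have $i_n\le2^n-2$. The functions $\sigma_n=\sum_{i\le i_n+1}\varphi_{n,i}$ start from $\sigma_{m+1}=S^x$ and converge to $\mathbf 1_{[0,x]}$. They satisfy
$$\sigma_n-\sigma_{n+1}=(1-e_n)\varphi_{n+1,2i_n+2}+\tfrac12\varphi_{n+1,2i_n+3}.$$
Summing these two identities over $n$ gives the expansions. $\square$

Endpoints of intervals are immaterial below, since the margins are non-atomic. For $A\subseteq[d]=\{1,\dots,d\}$ and $u\in[0,1)^d$, let
$$H^A_\mu(u)=\int\prod_{j\in A}S^{u_j}(v_j)\prod_{j\notin A}\mathbf 1\{v_j\le u_j\}\,d\nu(v).$$
In particular $H_\mu^\varnothing=H_\mu$. We prove the stronger claim that every $k$-uniform law satisfies
$$\int(H_\mu^A)^2\,d\mu\lesssim R\log^{\gamma}(2/R)\qquad\text{for all }A\subseteq[d]. \tag{$\diamond$}$$

### B.3 The Coarse Part

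For $m\in\mathbb N^d$, let $B_m=\prod_jI_{m_j}$ and $W_m=\bigotimes_jw_{m_j}$. Each $W_m$ is a product tent of level $|m|$, multiplied by a factor at most $1$. Write $\mu_m,\lambda_m,\nu_m$ for its integrals with respect to $\mu,\lambda,\nu$. Then
$$\mu(B_m)\le4^d\mu_m,\qquad\lambda_m\le2^{-|m|}.$$
Let $h_n=\sum_{m\le n}\nu_m$, which is zero if $n$ has a negative entry. On $B_m$, we have $H_\mu^{[d]}=h_{m+\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$.

The array $2^{-|n|/2}h_n$ is the convolution of $2^{-|m|/2}\nu_m$ with the summable array $2^{-|m|/2}$. So Lemma B.1 gives
$$\sum_m2^{-|m|}\left(\nu_m^2+h_m^2\right)\lesssim R. \tag{B1}$$
Since $\sum_m\nu_m=0$, Lemma B.2 with $K=\Lambda$ gives
$$\sum_m|\nu_m|=2\sum_m\nu_m^-\lesssim a\Lambda. \tag{B2}$$

**Lemma B.4.** *For $0\le k<d$, every $k$-uniform law satisfies $(\diamond)$ with $A=[d]$.*

*Proof.* By $k$-uniformity, the sum of $\nu_m$ vanishes whenever at most $k$ coordinates of $m$ are prescribed and the others are free. We use this twice.

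*Step 1: little mass lies deep.* The polynomial $(|m|-L)^k$ is a sum of monomials in at most $k$ coordinates each. Therefore $\sum_m(|m|-L)^k\nu_m=0$. For $k\ge1$ the sums converge absolutely, because uniform margins give each $m_j$ geometric tails.

By (B1) and Cauchy–Schwarz, $\sum_{|m|=\ell}|\nu_m|\lesssim a\Lambda2^{-(L-\ell)/2}$ for $\ell\le L$. Hence
$$\sum_{|m|>L}(|m|-L)^k\mu_m\le\sum_{|m|>L}(|m|-L)^k2^{-|m|}+\sum_{|m|\le L}(L-|m|)^k|\nu_m|\lesssim a\Lambda. \tag{B3}$$

*Step 2: $h$ is large only at deep points.* We claim that
$$h_n^2\lesssim a^2\Lambda^2(t/L)^k\qquad\text{if }|n|=L+t,\ t\ge1. \tag{B4}$$
For $t>L$ this follows from (B2). For $t\le L$, consider all $m$ with $n_j-t<m_j\le n_j$ for $j=1,\dots,k$. Their $\nu_m$ sum to zero, and at most $t^k(1+\ell)^{d-1-k}$ of them have level $\ell$. Lemma B.2 with $K=\Lambda(t/L)^k\ge1$ bounds the sum of their $|\nu_m|$ by $O(a\Lambda(t/L)^{2k/3})$.

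This family contains the cube defined by $n_j-t<m_j\le n_j$ for all $j$. By inclusion–exclusion, the sum of $\nu_m$ over that cube is
$$\sum_{E\subseteq[d]}(-1)^{|E|}\,h_{n-t\mathbf 1_E},$$
where $\mathbf 1_E$ is the indicator vector of $E$. Each term with $E\neq\varnothing$ either vanishes or has an index of level at most $L$. By (B1), such a term is $O(a\sqrt\Lambda)$. Therefore
$$h_n^2\lesssim a^2\Lambda+a^2\Lambda^2(t/L)^{4k/3}.$$
This implies (B4), because $\Lambda(t/L)^k\ge1$ and $t\le L$.

*Step 3: summation.* By (B3) and (B4),
$$\sum_{|m|>L}h_{m+\mathbf 1}^2\,\mu_m\lesssim a^3\Lambda^3L^{-k}\le\Lambda^2L^{-k}R.$$
For $|m|\le L$, (B1) gives $\mu_m\lesssim2^{-|m|}+(2^{|m|}R)^{1/2}\lesssim2^{-|m|}\sqrt\Lambda$. By (B1) again, these $m$ contribute $O(\sqrt\Lambda\,R)$. This suffices since $L^k\le\Lambda$. $\square$

### B.4 The Case $k=0$

If $d=1$, then $D-R=\int H_\mu^2\,dH_\mu=0$, because $H_\mu$ is continuous, has bounded variation, and vanishes at both ends. Together with Lemma B.4 this proves $(\diamond)$.

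Let $d\ge2$, and define
$$N(u)=\sum_{Q\text{ near }u}\nu(Q)^-.$$
Consider any tensor product whose $j$th factor is one of the functions of Lemma B.3, with $x=u_j$. Its $\nu$-integral is at least $-N(u)$. The quantity $H_\mu^A$ is one such integral, and $H_\mu^{[d]}-H_\mu^A$ telescopes into at most $d$ of them. Thus
$$-N\le H_\mu^A\le H_\mu^{[d]}+dN .$$
By Lemma B.4, it remains to show that $\int N^2d\mu\lesssim\Lambda^2R$.

**Heavy boxes.** Call $B_m$ *heavy* if $\mu_m>2\lambda_m$. In that case $\mu_m<2\nu_m$, so by (B2) the heavy boxes have total mass $O(a\Lambda)$. By Lemma B.2, $N\lesssim a\Lambda$ everywhere. These boxes therefore contribute $O(a^3\Lambda^3)=O(\Lambda^2R)$.

Let $\Omega$ be the union of the other boxes $B_m$. Each of them satisfies $\mu(B_m)\lesssim\lambda(B_m)$.

**A stopping level.** A dyadic box is a product of half-open dyadic intervals. It has level $\ell$ if its volume is $2^{-\ell}$. Call a dyadic box $J$ *crowded* if it lies in some $B_m$ and $\mu(J)>2^{d+1}\lambda(J)$.

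No side of such a box ends at $1$. So each of its $2^d$ corners is the center of a product tent with the same coordinate levels, and these tents sum to $1$ on $J$. It follows that $\mu(J)\le2^d\lambda(J)+\sum|\nu(Q)|$, and hence $\mu(J)\le2\sum|\nu(Q)|$, where $Q$ runs over these tents. Each $Q$ is used by at most $2^d$ boxes. By Lemma B.1,
$$\sum_{J\text{ crowded}}\lambda(J)^2\mu(J)\le\sum_{J\text{ crowded}}\lambda(J)\mu(J)^2\lesssim R.$$
Let $\beta(u)$ be the minimum of $2L$ and the levels of all crowded boxes containing $u$. Since $4^{-2L}\le R$,
$$\int4^{-\beta}\,d\mu\lesssim R. \tag{B5}$$

We claim that for every dyadic box $J$ and every integer $p\ge0$,
$$\mu\big(J\cap\Omega\cap\{\beta>p\}\big)\lesssim\lambda(J)+\Lambda2^{-p}. \tag{B6}$$
We may assume $p<2L$. If all sides of $J$ end at $1$, then $J$ is a union of boxes $B_m$, and $\mu(J\cap\Omega)\lesssim\lambda(J)$.

Otherwise, all the $B_m$ that meet $J$ share one coordinate of $m$. Take $B_m\subseteq\Omega$ such that the dyadic box $J\cap B_m$ contains a point with $\beta>p$. There are three cases.

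- If $J\cap B_m$ has level at most $p$, then it is not crowded.
- If $B_m$ has level greater than $p$, then $\mu(B_m)\lesssim2^{-|m|}\lesssim2^{-p}$.
- Otherwise, some dyadic box of level $p$ contains $J\cap B_m$ and lies in $B_m$. It is not crowded, so its mass is $O(2^{-p})$, and here $2^{-p}\le2^{-|m|}$.

In all cases,
$$\mu(J\cap B_m)\lesssim\lambda(J\cap B_m)+\min(2^{-p},2^{-|m|}).$$
Summed over the $d-1$ free coordinates of $m$, the last term gives $O((1+p)^{d-1}2^{-p})$. This proves (B6).

**Summation.** Write $N=N_1+N_2$, where $N_1(u)$ collects the tents with $\ell(Q)\ge\beta(u)$. The bound $\nu(Q)^-\le2^{-\ell(Q)}$ gives $N_1\lesssim\Lambda2^{-\beta}$. By (B5), $\int N_1^2d\mu\lesssim\Lambda^2R$.

For $N_2$, use the weights $\omega(t)=\min(t^2,L)$, which satisfy $\sum_{t=1}^{2L}1/\omega(t)\lesssim1$. Each level below $2L$ has $O(\Lambda)$ product tents near $u$. By Cauchy–Schwarz,
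$$N_2(u)^2\lesssim\Lambda\sum_{\substack{Q\text{ near }u\\ \ell(Q)<\beta(u)}}\omega\big(\beta(u)-\ell(Q)\big)\,\nu(Q)^2.$$
Fix $Q$ of level $\ell$. The set $Q^*=\{u:Q\text{ is near }u\}$ is covered by $O(1)$ dyadic boxes of level $\ell$. By (B6),
$$\int_{Q^*\cap\Omega\cap\{\beta>\ell\}}\omega(\beta-\ell)\,d\mu\ \lesssim\ \sum_{t\ge0}\big(\omega(t+1)-\omega(t)\big)\,2^{-\ell}\left(1+\Lambda2^{-t}\right)\ \lesssim\ 2^{-\ell}(L+\Lambda).$$
Since $d\ge2$, we have $L\le\Lambda$. Lemma B.1 now gives $\int_\Omega N_2^2d\mu\lesssim\Lambda^2R$. This proves $(\diamond)$ for $k=0$ in every dimension.

### B.5 Induction on $k$

Let $1\le k<d$. Assume $(\diamond)$ for $(k-1)$-uniform laws in dimension $d-1$, where the exponent is $\gamma-1$.

We first extend the hypothesis to two such laws $\xi,\zeta$. For all $M\ge1$,
$$\int(H_\xi^A)^2\,d\zeta\lesssim M^{\gamma-1}\big(R(\xi)+R(\zeta)\big)+2^{-M}. \tag{B7}$$
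Indeed, $\eta=(\xi+\zeta)/2$ is also $(k-1)$-uniform. It satisfies $H_\xi^A=2H_\eta^A-H_\zeta^A$, $\zeta\le2\eta$, and $2R(\eta)\le R(\xi)+R(\zeta)$. Apply $(\diamond)$ to $\eta$ and $\zeta$. Then use $r\log^{\gamma-1}(2/r)\lesssim M^{\gamma-1}r+2^{-M}$, which follows by treating $r\ge4^{-M}$ and $r<4^{-M}$ separately.

Fix $A\subseteq[d]$ and $j\notin A$. Write $u=(x,y)$, where $x=u_j$. For a tent $\varphi$, let $|\varphi|=\int_0^1\varphi$, and define
$$\mu_\varphi(E)=\frac1{|\varphi|}\int\varphi(x)\,\mathbf 1_E(y)\,d\mu(x,y).$$
Since $\mu$ is $k$-uniform and $k\ge1$, this is a $(k-1)$-uniform law in dimension $d-1$. Also
$$|\varphi|\,H_{\mu_\varphi}(y)=-\int_0^1\varphi'(x)H_\mu(x,y)\,dx .$$
Applying the first part of Lemma B.1 for each $y$ and integrating, we get
$$\sum_\varphi|\varphi|^3R(\mu_\varphi)\lesssim R. \tag{B8}$$

Let $c_\varphi(x)$ be the coefficients of $S^x-\mathbf 1_{[0,x]}$ in Lemma B.3. Then
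$$H_\mu^{A\cup\{j\}}(u)-H^A_\mu(u)=\sum_\varphi c_\varphi(x)\,|\varphi|\,H^A_{\mu_\varphi}(y).$$
Take $M=3L$, so that $2^{-M}\le R$. Each level has at most two nonzero terms, and $|H^A_{\mu_\varphi}|\le1$. The levels above $M$ thus contribute $O(2^{-M})$. By Cauchy–Schwarz on the others,
$$\big(H_\mu^{A\cup\{j\}}-H^A_\mu\big)^2\lesssim4^{-M}+M\sum_\varphi c_\varphi(x)^2\,|\varphi|^2\,H^A_{\mu_\varphi}(y)^2.$$

Suppose that $\varphi$ has level $n$ and $c_\varphi(x)\ne0$. By Lemma B.3, $x<1-2^{-n}$, so the tents of level $n$ sum to $1$ at $x$. Consequently $c_\varphi^2\le\sum_{\chi\sim\varphi}\chi$, where $\chi\sim\varphi$ means that the two tents have the same level and their indices differ by at most $4$. Integrating, and using (B7), (B8) and $\sum_\varphi|\varphi|^3\lesssim1$, we obtain
$$\begin{aligned}
\int\big(H_\mu^{A\cup\{j\}}-H^A_\mu\big)^2d\mu
&\lesssim4^{-M}+M\sum_\varphi\sum_{\chi\sim\varphi}|\varphi|^2|\chi|\int(H^A_{\mu_\varphi})^2\,d\mu_\chi\\
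&\lesssim M^\gamma R+M2^{-M}\ \lesssim\ L^\gamma R.
\end{aligned}$$
The last step uses $\gamma\ge1$.

Any set $A$ can be enlarged to $[d]$ in at most $d$ such steps. Lemma B.4 and the triangle inequality in $L^2(\mu)$ now give $(\diamond)$. $\square$

## C PROOF OF THEOREM 6.1

Let $\Theta$ stand for either $D$ or $R$, and let $\Theta_m$ be its U-statistic on $m$ samples.

**Lemma C.1.** *Let $\mu_n$ be copulas and $m_n\to\infty$. Consider the power against $\mu_n$ of the test based on $\Theta_{m_n}$.*

*(i) If $m_n\Theta(\mu_n)\to\infty$, then the power tends to $1$.*

*(ii) If $m_n\Theta(\mu_n)\to0$ and $R(\mu_n)\to0$, then the power tends to $\alpha$.*

*Proof.* Let $g$ be the symmetric kernel of $\Theta$, of degree $p$, and let $g_1$ be its centered first projection under a copula $\mu$. Then $p\,g_1(z)$ is the derivative of $(\star)$ along $(1-t)\mu+t\delta_z$ at $t=0$.

Differentiating $\Delta^2$ gives a term of modulus at most $2(d+1)\sqrt\Theta$, by Cauchy–Schwarz. Differentiating the integrating measure gives at most $d$ terms of the form $f(z)-\Theta$, where $0\le f\le1$ and $\int f\,d\mu=\Theta$. Each has variance at most $\Theta$. Hence $\operatorname{Var}g_1\lesssim\Theta(\mu)$.

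The variance formula of Hoeffding (1948a) gives, for any U-statistic of degree $p$,
$$\operatorname{Var}U_m\lesssim\frac{\operatorname{Var}(\text{first projection})}m+\frac{\operatorname{Var}(\text{kernel})}{m^2}. \tag{C1}$$

Under $\lambda$ the first projection of $g$ vanishes. The second does not, because $\Theta(\lambda+t(\mu-\lambda))=t^2R(\mu)+O(t^3)$ for every absolutely continuous copula $\mu$. By the limit theorem for degenerate U-statistics (Serfling, 1980, §5.5.2), $m\Theta_m$ converges in law under $\lambda$ to $\sum_ic_i(Z_i^2-1)$. Here the $Z_i$ are independent standard normals, and the $c_i$ are not all zero.

This limit has a continuous distribution function, so the distribution functions converge uniformly. The critical values are therefore $O(1/m)$, and the size of the test tends to $\alpha$. Changing the statistic by $o_P(1/m)$ does not change this limit.

By (C1), $\operatorname{Var}\Theta_m\lesssim\Theta/m+1/m^2$ under every copula. Part (i) follows from Chebyshev's inequality.

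For (ii), copulas are uniformly Lipschitz, so $R(\mu_n)\to0$ implies that $\mu_n\to\lambda$ weakly. Couple an observation from $\mu_n$ with one from $\lambda$ so that their distance tends to zero in probability, and take independent copies of this pair.

Let $\Theta_m$ and $\Theta'_m$ be the statistics of the two samples. Their difference is a U-statistic of the pairs. Its kernel tends to zero in $L^2$, because $g$ is bounded and locally constant away from ties. Its mean is $\Theta(\mu_n)$, and its first projection is that of $g$ under $\mu_n$. By (C1), with $m=m_n$,
$$m^2\,\mathbb E(\Theta_m-\Theta_m')^2\lesssim\big(m\Theta(\mu_n)\big)^2+m\Theta(\mu_n)+o(1)\longrightarrow0.$$
This proves (ii). $\square$

**Part (a).** Choose $\kappa_n\to\infty$ so slowly that $\kappa_n\le\log n$ and $\kappa_nm_n=o(n\log^\gamma n)$. Let $r_n=\kappa_n/(n\log^\gamma n)$. For large $n$, Proposition 4.1 provides a $k$-uniform law $\mu_n$ with positive density such that
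$$R(\mu_n)\le r_n,\qquad D(\mu_n)\gtrsim r_n\log^\gamma(1/r_n)\gtrsim\kappa_n/n.$$
Thus $nD(\mu_n)\to\infty$ and $m_nR(\mu_n)\to0$. Lemma C.1 gives both conclusions.

**Part (b).** Suppose that $m_nR(\mu_n)$ is bounded along a subsequence. There, $R(\mu_n)=o(1/(n\log^\gamma n))$, so Theorem 5.1 gives $nD(\mu_n)\to0$. By Lemma C.1(ii), the power of Hoeffding's test tends to $\alpha$ along that subsequence, contrary to the assumption. Hence $m_nR(\mu_n)\to\infty$, and Lemma C.1(i) completes the proof. $\square$
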